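# Optimal failure probabilities for empirical tail approximations for statistics with bounded differences

Claude

*Autonomous unpublished manuscript*

When a small tail probability $p$ is estimated from $n$ observations, we need to know the probability that the relative error of the estimate is not small. For uniformly consistent estimators, a comparison of two distributions bounds this failure probability from below. We show that a median of subsampling estimates attains the bound, with the right constant in the exponent. This holds for every distribution and every symmetric statistic of $m$ independent observations with bounded differences, once the statistic is smoothed by noise of the size of those differences. It requires $m\log(1/p)=o(n)$ and, for failure probability $e^{-t}$, that $m^2t\log(1/p)=o(n^2)$. No estimator can dispense with the second restriction. Ordinary subsampling attains the bound when $mt^{1/2}\log(1/p)=o(n)$. The proofs use a theorem on arbitrary symmetric estimators: if an estimator based on $k=o(n/\sqrt t)$ observations lies in an interval with probability at least $3/4$ throughout a Kullback–Leibler ball of radius $t/n$, then at the center of the ball its median over subsamples leaves the interval with probability at most $e^{-(1-o(1))t}$.

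*Key words and phrases.* Large deviations, relative error, subsampling, U-statistics of growing order, modulus of continuity.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from an unknown distribution $F$. Suppose that a test calls for a small tail probability $Q_F$, which has to be replaced by an estimate $Q^*$. The quality of the estimate is described by its failure probability

$$
\mathrm P_F\big(|\log(Q^*/Q_F)|>\varepsilon\big). \tag{1.1}
$$

If the same data supply both the test statistic and $Q^*$, the estimate may fail on exactly those samples which lead to rejection. To deduce that the test has about the right level, we therefore want (1.1) to be small compared with $Q_F$.

This criterion is due to Robinson and Skovgaard (1998). Jing, Feuerverger and Robinson (1994) had bounded the relative errors of the empirical saddlepoint and the bootstrap in probability. For smooth functions of means with a moment generating function, Robinson and Skovgaard replaced these statements by exponential bounds, which match the tail for standardized deviations up to about $n^{1/6}$. Their bounds concern two particular estimates and rest on the cumulant generating function. They leave open how small (1.1) can be made by any method, and what happens for statistics which have no saddlepoint expansion.

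There is a classical obstruction, going back to Bahadur (1960). Write $K$ for the Kullback–Leibler divergence and put

$$
I_F(\varepsilon)=n\inf\big\{K(G,F):\ |\log(Q_G/Q_F)|>\varepsilon\big\}. \tag{1.2}
$$

With probability about $e^{-nK(G,F)}$, a sample from $F$ behaves like one from $G$. So no uniformly consistent estimator makes (1.1) much smaller than $e^{-I_F(\varepsilon)}$.

We prove that, in a wide range, this is the only obstruction. Let $Q_F$ be a tail probability of a symmetric statistic of $m$ observations with bounded differences, smoothed as in (2.4) below, and let $L=\log(1/Q_F)\ge1$. Nothing is assumed about $F$, and the statistic need not be differentiable or have a limit distribution. If $2\le t\le I_F(\varepsilon)$ and

$$
m\big(L+\sqrt{Lt}\,\big)=o(n), \tag{1.3}
$$

then a median of subsampling estimates has error at most $\varepsilon+o(1)$ outside a set of probability $e^{-(1-o(1))t}$. The term $\sqrt{Lt}$ in (1.3) cannot be reduced for any estimator. When $L\to\infty$ and $mL=o(n)$, we deduce a necessary and sufficient condition for the existence of an estimator whose failure probability is, locally uniformly, below every power of the tail. The same median works whenever anything does. Depending on the statistic, the sample size needed ranges from order $mL$ to order $mL^2$. These results are for the subsampling regime of Politis and Romano (1994), and do not cover the bootstrap with $m=n$.

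The subsampling estimate is a U-statistic of order $m$. The inequalities of Hoeffding (1963), and their refinements for growing order by Minsker (2022) and Ritzwoller and Syrgkanis (2026), control its absolute error. The level-$d$ inequalities of Keller, Lifshitz and Marcus (2023) bound the Hoeffding components of a rare event relative to its probability. They are worst-case bounds over a class of events and do not identify (1.2). Huang, Lam and Liu (2024) study the amount of data needed for tails of sums. Donoho and Liu (1991) showed that two-point bounds give the right rates for linear functionals. Here $Q_F$ is a polynomial in $F$ of growing degree, with a value which may be exponentially small.

The first half of the proof applies to every symmetric estimator. The usual median argument achieves failure probability $e^{-t}$ with subsamples of size about $n/t$; see Qian, Ying, Lam and Yin (2024) for a general recent version. We show that subsamples of size about $n/\sqrt t$ suffice, and give the exact exponent, provided the estimator works with probability $3/4$ on a Kullback–Leibler ball. For estimating a mean, Minsker (2022) obtained a sharp constant from the median over all subsamples by other methods. Our argument uses the correlation rounding lemma of Montanari (2008) and Raghavendra and Tan (2012). That lemma has been applied to mean-field approximations by Jain, Koehler and Risteski (2019) and to subsampling of corrupted data by Blanc and Valiant (2025). Kozma and Samotij (2023) use a related conditioning argument for lower tails.

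Section 2 contains the theorem on arbitrary estimators and the main theorem on tail probabilities. Section 3 treats ordinary subsampling, gives two examples and proves that the range is sharp. Four lemmas are proved in Section 4. The principal one, Lemma 3, shows that subsampling can be accurate with far fewer than $mL$ observations when $Q_F$ is insensitive to small changes in $F$.

## 2. Main results

### 2.1. Notation

The observations take values in a standard Borel space $\mathcal X$, and all functions are measurable. Put $\varphi(u)=u\log u-u+1$. Then $K(G,F)=\int\varphi(dG/dF)\,dF$ if $G\ll F$, and $K(G,F)=\infty$ otherwise. The Hellinger distance is given by $d^2(G,F)=\int(\sqrt{dG}-\sqrt{dF})^2$, and $d^2\le K$. We use Pinsker's inequality, the elementary bounds

$$
\varphi(u)\le(u-1)^2\le2\max(1,u)\varphi(u),\qquad u\ge0, \tag{2.1}
$$

and the variational inequality

$$
\int f\,dP\le K(P,P')+\log\int e^f\,dP'. \tag{2.2}
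$$

For $r\ge1$, call a positive function $h$ on $\mathcal X^m$ *$r$-stable* if it is symmetric and

$$
h(x)\le rh(x')\quad\text{whenever $x$ and $x'$ differ in one coordinate.} \tag{2.3}
$$

Throughout, $h$ is $r$-stable with $h\le1$, and $Q_G=\int h\,dG^m$.

The case of interest arises from a symmetric statistic $T$ which changes by at most $\Delta$ when one of its $m$ arguments is replaced. For $r>1$, take $h=\min\{1,r^{(T-a)/\Delta}\}$. Then

$$
Q_G=\mathrm P_G\big(T+\xi\Delta/\log r\ge a\big), \tag{2.4}
$$

where $\xi$ is an independent standard exponential variable. The added term is a continuity correction on the scale of a single observation.

Let $\hat Q_k$ be the average of $h$ over the $m$-subsets of a set of $k$ observations. The ordinary subsampling estimate is $\hat Q=\hat Q_n$. We write $\tilde Q$ for any median of the $\binom nk$ values of $\hat Q_k$ on the $k$-subsets of the sample. The error of an estimate is

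$$
\mathcal E_G(Q^*)=|\log(Q^*/Q_G)|,
$$

and $I_F$ is defined by (1.2), with $\inf\emptyset=\infty$. The letters $c$ and $C$ stand for positive absolute constants, not always the same.

### 2.2. Results for arbitrary estimators

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $t\ge1$, $0<\delta\le1$ and $1\le k\le c\delta n/\sqrt t$. Let $\hat\tau$ be a real symmetric function of $k$ observations, and let $\mathcal I$ be an interval such that*

$$
\mathrm P_G(\hat\tau\in\mathcal I)\ge\tfrac34\quad\text{whenever }nK(G,F)\le t. \tag{2.5}
$$

*Then any median $\tilde\tau$ of the values of $\hat\tau$ on the $k$-subsets of $X_1,\dots,X_n$ satisfies*

$$
\mathrm P_F(\tilde\tau\notin\mathcal I)\le e^{-(1-\delta)t}.
$$

**Remark.** Let $\tau(G)$ be any functional. Suppose that $|\hat\tau-\tau(G)|\le\gamma_k$ with probability at least $3/4$ under every $G$ in the ball of (2.5). Then, outside a set of probability $e^{-(1-\delta)t}$,

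$$
|\tilde\tau-\tau(F)|\le\sup_{nK(G,F)\le t}|\tau(G)-\tau(F)|+\gamma_k.
$$

If $\gamma_k=O(k^{-1/2})$ and $\delta$ is fixed, the last term can be made $O(t^{1/4}n^{-1/2})$. In regular problems the first term has the larger order $t^{1/2}n^{-1/2}$. Thus a bound in probability, if uniform on the ball, yields an exponential bound without any calculation of moments.

The proof needs two lemmas. The first is the correlation rounding lemma in its form for exchangeable variables; compare Berta, Gavalakis and Kontoyiannis (2024).

**Lemma 1.** *Let $(Y_1,\dots,Y_N)$ have an exchangeable law $\Pi$ with $K(\Pi,F^N)\le s<\infty$. Given $Y_1,\dots,Y_j$, let $G_j$ be the conditional law of $Y_{j+1}$, and let $\Pi_{j,k}$ be that of $(Y_{j+1},\dots,Y_{j+k})$. Then*

$$
\mathrm EK(G_j,F)\le\frac s{N-j},\qquad K(\Pi_{0,k},F^k)\le\frac{ks}N, \tag{2.6}
$$

*and, if $J,k\ge1$ and $J+k-1\le N$,*

$$
\frac1J\sum_{j=0}^{J-1}\mathrm EK(\Pi_{j,k},G_j^k)\le\frac{k(k-1)s}{2J(N-J-k+2)}. \tag{2.7}
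$$

The second is a multiplicative counterpart of the stability bound for bagging of Soloff, Barber and Willett (2024).

**Lemma 2.** *Let $f$ be $r$-stable on $\mathcal X^m$, with $\sup f/\inf f\le e^\Lambda$. Fix $x_1,\dots,x_n$. For $W\subset\{1,\dots,n\}$, let $\bar f(W)$ be the average of $f$ over the $m$-subsets of $(x_i)_{i\in W}$, and put $\bar f=\bar f(\{1,\dots,n\})$. If $W$ is a uniformly chosen $k$-subset and $2m\le k\le n$, then*

$$
\mathrm E\bar f(W)=\bar f,\qquad\operatorname{var}\bar f(W)\le\bar f^{\,2}\{\exp(8rm\Lambda/k)-1\}.
$$

**Proof of Theorem 1.** Let $D=\{\hat\tau\notin\mathcal I\}\subset\mathcal X^k$, and let $U$ be the proportion of $k$-subsets of the sample which lie in $D$. If $\tilde\tau\notin\mathcal I$, then $U\ge1/2$. Put $s=-\log\mathrm P_F(U\ge1/2)$. We must show that $s\ge(1-\delta)t$, so we may assume $s\le t$.

Let $\Pi$ be the law of the sample given $U\ge1/2$. It is exchangeable and $K(\Pi,F^n)=s$. For the rest of the proof, expectations refer to $\Pi$. Take $J=\lceil\delta n/4\rceil$ in Lemma 1. For small $c$ we have $n-J-k+2\ge n/2$, so there is a $j<\delta n/4$ with

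$$
\mathrm EK(\Pi_{j,k},G_j^k)\le\frac{4k^2t}{\delta n^2}\le4c^2\delta.
$$

Pinsker's inequality gives

$$
\mathrm E\{\Pi_{j,k}(D)-G_j^k(D)\}^2\le2c^2\delta. \tag{2.8}
$$

Next let $V$ be the proportion of $k$-subsets of $X_{j+1},\dots,X_n$ which lie in $D$. By exchangeability,

$$
\Pi_{j,k}(D)=\mathrm E(V\mid X_1,\dots,X_j).
$$

Given the unordered sample, the last $n-j$ observations form a uniformly chosen subset. Lemma 2, applied to the 2-stable function $1+1_D$ with $(k,n-j)$ in place of $(m,k)$, gives $\mathrm E(V-U)^2\le Ck/n$. Since $U\ge1/2$ almost surely, Jensen's inequality yields

$$
\mathrm E\big\{\tfrac12-\Pi_{j,k}(D)\big\}_+^2\le Ck/n\le Cc\delta. \tag{2.9}
$$

If $G_j^k(D)\le1/4$, then one of the two quantities squared in (2.8) and (2.9) is at least $1/8$. For $c$ small enough, Markov's inequality shows that this has probability at most $\delta/2$. On the complementary event, (2.5) forces $K(G_j,F)>t/n$. Hence, by (2.6),

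$$
s\ge(n-j)\,\mathrm EK(G_j,F)\ge(1-\delta/4)(1-\delta/2)t\ge(1-\delta)t.\qquad\square
$$

### 2.3. Results for tail probabilities

We first record the classical lower bound in the form needed here.

**Proposition 1.** *Let $Q_F\ge e^{-L}$, $\varepsilon>0$, $0<\delta<1$ and $\varepsilon+\delta<3$. Suppose that $\mathrm P_G(\mathcal E_G(Q^*)\le\delta)\ge1-\delta$ for all $G$ with $Q_G\ge e^{-L-3}$. Then*

$$
\mathrm P_F\big(\mathcal E_F(Q^*)>\varepsilon\big)\ge\exp\Big\{-\frac{I_F(\varepsilon+\delta)+\log2}{1-\delta}\Big\}.
$$

**Proof.** Take $G$ with $|\log(Q_G/Q_F)|>\varepsilon+\delta$ and $K(G,F)<\infty$. Moving $G$ along the segment toward $F$ does not increase $K(G,F)$, so we may suppose that $|\log(Q_G/Q_F)|\le3$. The event $A=\{\mathcal E_F(Q^*)>\varepsilon\}$ then has $\mathrm P_G(A)\ge1-\delta$. Taking $f=-1_A\log\mathrm P_F(A)$ in (2.2) gives

$$
-(1-\delta)\log\mathrm P_F(A)\le nK(G,F)+\log2.
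$$

Now take the infimum over $G$. $\square$

Our main result is the matching upper bound.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $h\le1$ be $r$-stable on $\mathcal X^m$, and let $L\ge1$, $t\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Suppose that*

$$
Cr^3\delta^{-3}\{mL(m+n/t)\}^{1/2}\le k\le c\delta n/\sqrt t. \tag{2.10}
$$

*Then, for every $F$ with $Q_F\ge e^{-L}$ and $I_F(\varepsilon)\ge t$,*

$$
\mathrm P_F\big(\mathcal E_F(\tilde Q)>\varepsilon+\delta\big)\le e^{-(1-\delta)t}. \tag{2.11}
$$

**Remark.** An integer $k$ satisfying (2.10) exists as soon as

$$
n\ge C'r^6\delta^{-8}m\big(L+\sqrt{Lt}\,\big),
$$

for an absolute constant $C'$. For fixed $r$, this gives the range (1.3).

To apply Theorem 1 we must show that $\hat Q_k$ is accurate at each $G$ near $F$. The general bound for this, (2.12) below, requires $k\gg mL$, and (2.10) allows much smaller $k$. The gap is filled by (2.13), which uses the insensitivity of $Q_G$ to tilting.

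**Lemma 3.** *Let $h\le1$ be $r$-stable, $k\ge m$, $\Lambda\ge1$ and $1+1/Q_G\le e^\Lambda$. Then*

$$
\mathrm E_G|\hat Q_k/Q_G-1|\le6(rm\Lambda/k)^{1/2}. \tag{2.12}
$$

*Further, let $0<\theta\le\min(1/r,\Lambda^{-1/2})$, and let $G^v$ denote the distribution with $dG^v\propto e^{\theta v}dG$. Suppose that $Q_{G^v}\le e^2Q_G$ for every function $v$ with*

$$
|v|\le r,\qquad\int v\,dG=0,\qquad\int v^2\,dG\le4r\Lambda/m.
$$

*Then*

$$
\mathrm E_G|\hat Q_k/Q_G-1|\le27r\{m/(k\theta)\}^{1/2}. \tag{2.13}
$$

**Proof of Theorem 2.** Fix $G$ with $nK(G,F)\le(1-\delta/2)t$. Since $t\le I_F(\varepsilon)$, we have $|\log(Q_G/Q_F)|\le\varepsilon$. In particular $1+1/Q_G\le1+e^{L+1}\le e^{3L}$. We apply Lemma 3 with

$$
\Lambda=3L,\qquad\theta=\frac\delta{80r}\Big\{\frac{\min(1,mt/n)}L\Big\}^{1/2}.
$$

Let $v$ be as in the lemma. Put $\psi=\log\int e^{\theta v}dG$ and $s=e^{\theta v-\psi}$, so that $s=dG^v/dG$. As $0\le\psi\le\theta r$, we have $|s-1|\le\beta$ everywhere, where $\beta=\delta/20$. Also

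$$
\int(s-1)^2dG\le\int(e^{\theta v}-1)^2dG\le\frac{48r\theta^2L}m\le\frac{\delta^2t}{100n}. \tag{2.14}
$$

To bound $K(G^v,F)$, write $w=dG/dF$ and use the identity

$$
\varphi(sw)=s\varphi(w)+w\varphi(s)+(s-1)(w-1).
$$

Where $w\ge1/2$, (2.1) gives

$$
|(s-1)(w-1)|\le\frac{\beta(w-1)^2}w+\frac{w(s-1)^2}{4\beta}\le4\beta\varphi(w)+\frac{w(s-1)^2}{4\beta}.
$$

Where $w<1/2$, the left side is at most $2\beta(w-1)^2\le4\beta\varphi(w)$. Integrating with respect to $F$, we find

$$
K(G^v,F)\le(1+5\beta)K(G,F)+\Big(1+\frac1{4\beta}\Big)\int(s-1)^2dG.
$$

Together with (2.14), this gives

$$
nK(G^v,F)\le(1+\delta/4)(1-\delta/2)t+0.06\,\delta t<t.
$$

Therefore $Q_{G^v}\le e^\varepsilon Q_F\le e^2Q_G$, and (2.13) holds.

By Markov's inequality and the left half of (2.10), for $C$ large enough,

$$
\mathrm P_G\big(\mathcal E_G(\hat Q_k)>\delta\big)\le\mathrm P_G\big(|\hat Q_k/Q_G-1|\ge\delta/2\big)\le\frac{54r}\delta\Big(\frac m{k\theta}\Big)^{1/2}\le\frac14.
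$$

So (2.5) holds for $\hat\tau=\hat Q_k$ and $\mathcal I=[Q_Fe^{-\varepsilon-\delta},Q_Fe^{\varepsilon+\delta}]$, with $(1-\delta/2)t$ in place of $t$. Theorem 1, with $\delta/2$ in place of $\delta$, bounds the probability in (2.11) by $\exp\{-(1-\delta/2)^2t\}\le e^{-(1-\delta)t}$. $\square$

We can now say exactly when the failure probability can be made negligible in comparison with the tail. Let $h$, $m$ and $F$ depend on $n$. Put $p=Q_F$, $L=\log(1/p)$ and

$$
\mathcal B(M)=\{G:\ nd^2(G,F)\le ML\}.
$$

Call a sequence of estimators *reliable* if, for all $\varepsilon>0$ and $M>0$,

$$
\sup_{G\in\mathcal B(M)}\mathrm P_G\big(\mathcal E_G(Q^*)>\varepsilon\big)\le p^M\quad\text{for all large }n.
$$

**Corollary 1.** *Suppose that $r$ is fixed, $L\to\infty$ and $mL=o(n)$. A reliable sequence of estimators exists if and only if*

$$
\sup_{G\in\mathcal B(M)}|\log(Q_G/Q_F)|\to0\quad\text{for every }M>0. \tag{2.15}
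$$

*In that case $\tilde Q$ is reliable for every choice of $k$ with $\sqrt{mn}=o(k)$ and $k=o(n/\sqrt L)$.*

**Proof.** If (2.15) fails, there are $M$ and $\varepsilon$ such that, along a subsequence, some $G\in\mathcal B(M)$ has $|\log(Q_G/Q_F)|>2\varepsilon$. By Le Cam's inequality [Tsybakov (2009), Section 2.4], the failure probabilities of any estimator at $F$ and $G$ have sum at least

$$
\int\min(dF^n,dG^n)\ge\tfrac12\{1-d^2(G,F)/2\}^{2n}\ge\tfrac12p^{2M}
$$

for large $n$. Reliability would bound this sum by $2p^{2M+1}$, which is eventually smaller.

Conversely, assume (2.15), and fix $M>0$ and $\varepsilon\le1$. If $G\in\mathcal B(M)$ and $nK(G',G)\le2ML$, then $G'\in\mathcal B(6M)$. So for large $n$, every $G\in\mathcal B(M)$ has $I_G(\varepsilon/2)\ge2ML$ and $Q_G\ge e^{-2L}$. Apply Theorem 2 at $G$, with $(2L,2ML,\varepsilon/2,\varepsilon/2)$ in place of $(L,t,\varepsilon,\delta)$. The left side of (2.10) is $O(\sqrt{mn})$ and the right side has order $n/\sqrt L$, so (2.10) holds eventually. The resulting bound is at most $p^M$. $\square$

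The next lemma shows that (2.15) always holds when $mL^2=o(n)$.

**Lemma 4.** *If $h\le1$ is $r$-stable, then for all $F$ and $G$,*

$$
\Big|\sqrt{\log(1/Q_G)}-\sqrt{\log(1/Q_F)}\Big|\le4\sqrt{rm}\;d(G,F).
$$

*In particular, if $Q_F\ge e^{-L}$ and $0<\varepsilon\le1\le L$, then $I_F(\varepsilon)\ge\varepsilon^2n/(144\,rmL)$.*

## 3. The ordinary subsampling approximation and the range of the results

### 3.1. Main result

In a narrower range the median is unnecessary, and we obtain the exponent of the failure probability of $\hat Q$ from both sides.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $h\le1$ be $r$-stable, and let $L\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. If $Q_F\ge e^{-L}$, $2\le t\le I_F(\varepsilon)$ and $n\ge Cr^6\delta^{-8}mL\sqrt t$, then*

$$
\exp\Big\{-\frac{I_F(\varepsilon+3\delta)+\log2}{1-\delta}\Big\}\le\mathrm P_F\big(\mathcal E_F(\hat Q)>\varepsilon+2\delta\big)\le e^{-(1-\delta)t}.
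$$

**Remark.** When $I_F(\varepsilon)$ has the order $n/(mL)$ of the bound in Lemma 4, and $r$ and $\delta$ are fixed, we may take $t=I_F(\varepsilon)$ as soon as $mL=o(n)$. We do not know whether $\hat Q$ attains the bound throughout the larger range (1.3).

**Proof of Theorem 3.** If $Q_G\ge e^{-L-3}$, then (2.12) with $k=n$ and $\Lambda=5L$ gives

$$
\mathrm P_G\big(\mathcal E_G(\hat Q)>\delta\big)\le12\delta^{-1}(5rmL/n)^{1/2}\le\delta.
$$

The lower bound now follows from Proposition 1.

For the upper bound take $k=\lfloor c\delta n/\sqrt t\rfloor$, with $c$ as in Theorem 2. If $C$ is large, then (2.10) holds, $k\ge2m$, and

$$
\exp(16rmL/k)-1\le(\delta/50)^2.
$$

Apply Lemma 2 to $f=h+Q_F$, with $\Lambda=2L$. A median differs from the mean by at most one standard deviation, so for every sample

$$
|\tilde Q-\hat Q|\le(\delta/50)(\hat Q+Q_F).
$$

If $\mathcal E_F(\tilde Q)\le\varepsilon+\delta$, then $Q_F\le5\tilde Q$, and the last inequality implies $|\log(\hat Q/\tilde Q)|\le\delta$. Theorem 2 completes the proof. $\square$

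### 3.2. Two examples

Both examples have the form (2.4), with $\Delta=1$ and $r=e$. They lie at the two ends of the range allowed by Corollary 1.

**Example 1.** Let $\mathcal X=[0,1]$, and let $F$ be fixed, with mean $\mu$ and variance $\sigma^2>0$. Take $T=\sum_{i\le m}X_i$ and $a=m\mu+x\sigma\sqrt m$, where $x\to\infty$ and $x=o(m^{1/6})$.

If $K(G,F)=O(1/(mx^2))$, the mean $\mu_G$ and the variance of $G$ differ from those of $F$ by $O(1/(x\sqrt m))$. Cramér's theorem holds uniformly over such $G$ [Saulis and Statulevičius (1991)]. The smoothing is negligible, because $\mathrm P(\xi>x^2)=e^{-x^2}$ and $x^3/\sqrt m\to0$. Hence $Q_F\sim1-\Phi(x)$ and

$$
\log(Q_G/Q_F)=x\sqrt m(\mu_G-\mu)/\sigma+o(1).
$$

The least divergence which moves the mean by $y$ is asymptotic to $y^2/(2\sigma^2)$ as $y\to0$. So $I_F(\varepsilon)\sim\varepsilon^2n/(2mx^2)$. If $mx^2=o(n)$, Theorem 3 gives, for fixed $0<\varepsilon\le1$,

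$$
\log\mathrm P_F\big(\mathcal E_F(\hat Q)>\varepsilon\big)\sim-\frac{\varepsilon^2n}{2mx^2}.
$$

Here $L\sim x^2/2$, and (2.15) implies $I_F(\varepsilon)/L\to\infty$. So (2.15) holds if and only if $mL^2=o(n)$.

**Example 2.** Let $\mathcal X=\{1,2,\dots\}$, let $T$ be the number of distinct values among $m$ observations, and take $a=m$. Then $h=e^{-(m-T)}$. Let $F$ be uniform on $N$ points, where $m^{3/2}\le N=o(m^2)$. The number $m-T$ of repeats tends to infinity in probability, so $L\to\infty$.

Suppose $md^2(G,F)\le1$, and put $F_z=(1-z)F+zG$. The function $u_z$ in (4.6) below has the form

$$
u_z(y)=\{1-(1-e^{-1})\pi(y)\}/\gamma,\qquad e^{-1}\le\gamma\le1.
$$

Here $\pi(y)$ is the probability that $y$ occurs among $m-1$ observations whose law has an $e$-stable density with respect to $F_z^{m-1}$. Thus $\pi(y)\le\min(1,emF_z\{y\})$.

The points with $F_z\{y\}>4/N$ have total $F_z$-mass at most $4d^2(F_z,F)\le4/m$. Therefore

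$$
\int(u_z-1)^2dF_z\le e^2\int\pi^2dF_z\le C(m^2/N^2+1/m)\le C/m.
$$

By (4.7), $|\log(Q_G/Q_F)|\le C\sqrt m\,d(G,F)$. So (2.15) holds, and $\tilde Q$ is reliable for $k$ as in Corollary 1, as soon as $mL=o(n)$.

### 3.3. Sharpness of the range

Theorem 2 restricts $t$ to a small multiple of $n^2/(m^2L)$. Beyond this order a second obstruction appears, which no comparison of two distributions through (1.2) detects.

**Theorem 4.** *Fix $L\ge6$ and an integer $M\ge1$. Let $n=Mm$ and $m\to\infty$, and let $h$ be as in Example 2. There are families $\mathcal G_m$ of distributions such that $Q_G\ge e^{-L}$ on $\mathcal G_m$ for large $m$,*

$$
\inf_{G\in\mathcal G_m}I_G(\varepsilon)\to\infty\quad\text{for every }\varepsilon>0,
$$

*and every sequence of estimators satisfies*

$$
\liminf_{m\to\infty}\ \sup_{G\in\mathcal G_m}\mathrm P_G\big(\mathcal E_G(Q^*)>\tfrac32\big)\ge\tfrac14\exp(-25M^2/L).
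$$

Thus no estimator has the property (2.11) for this kernel when $t>50n^2/(m^2L)+3$ is fixed and $m$ is large.

**Proof.** We use the Poisson limit in the birthday problem [Barbour, Holst and Janson (1992)]. If $l^2\sum_yG\{y\}^2/2\to\lambda$ and $l\max_yG\{y\}\to0$ as $l\to\infty$, the number of repeats in a sample of size $l$ from $G$ converges in law to Poisson$(\lambda)$.

Let $F$ be uniform on a set of $N\sim m^2/\{2(L-5)\}$ points. Let $\mathcal G_m$ consist of $F$ and the uniform distributions $G_W$ on the subsets $W$ of that set with $N'\sim m^2/(2L)$ points. Then

$$
\log Q_F\to-(1-e^{-1})(L-5),\qquad\log Q_{G_W}\to-(1-e^{-1})L.
$$

Both limits exceed $-L$, and they differ by more than 3.

Let $G\in\mathcal G_m$, suppose that $K(G',G)=O(1/m)$, and put $w=dG'/dG$. From $\varphi(w)\ge w(\log w-1)$ and (2.1),

$$
G'(w>\sqrt m)=o(1/m),\qquad\int_{w\le\sqrt m}(w-1)^2dG\to0.
$$

With probability tending to one, a sample of size $m$ from $G'$ therefore lies in $\{w\le\sqrt m\}$. Conditioned on this set, $G'$ has atoms of size $O(m^{-3/2})$, whose sum of squares is asymptotic to that of $G$. The number of repeats thus has the same limit law under $G'$ and $G$, and $Q_{G'}/Q_G\to1$. As this holds for all such sequences $G$ and $G'$, the assertion about $I_G$ follows.

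Finally, compare $F^n$ with the average of $G_W^n$ over $W$. Their likelihood ratio depends only on the number of repeats among the $n$ observations. Its two limit laws are Poisson with means $M^2(L-5)$ and $M^2L$, whose divergence is at most $25M^2/L$. The inequality $\int\min(dP,dP')\ge\frac12e^{-K(P,P')}$ [Tsybakov (2009), Section 2.4] shows that the two error probabilities of any test sum to at least $\frac12e^{-25M^2/L}-o(1)$. An estimator yields a test, by choosing whichever of $\log Q_F$ and $\log Q_{G_W}$ is nearer to $\log Q^*$. For large $m$ this test errs only when the error of $Q^*$ exceeds $3/2$. $\square$

**Remark.** The order $\sqrt t$ in Theorem 1 is also best possible. If it could be replaced by a function which is $o(\sqrt t)$, the same replacement could be made in (2.10). With $L$ fixed, $k$ a constant multiple of $m$ and $M$ large, this would give (2.11) for $t$ an arbitrarily large multiple of $M^2$, contrary to Theorem 4.

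## 4. Bounds for exchangeable distributions and subsample averages

### 4.1. Conditioning and deletion

**Proof of Lemma 1.** Put $\kappa_j=\mathrm EK(G_j,F)$. The chain rule gives $\sum_{j=0}^{N-1}\kappa_j\le s$. By exchangeability, the conditional law of $Y_{j+2}$ given $Y_2,\dots,Y_{j+1}$ is distributed as $G_j$. It is also a conditional expectation of $G_{j+1}$. Convexity of $K$ therefore gives $\kappa_j\le\kappa_{j+1}$. Both parts of (2.6) follow, the second because $K(\Pi_{0,k},F^k)=\kappa_0+\dots+\kappa_{k-1}$.

Every one-dimensional marginal of $\Pi_{j,k}$ equals $G_j$. Hence

$$
\mathrm EK(\Pi_{j,k},G_j^k)=\mathrm EK(\Pi_{j,k},F^k)-k\kappa_j=\sum_{i=0}^{k-1}(\kappa_{j+i}-\kappa_j).
$$

For $1\le i\le k-1$, telescoping gives

$$
\sum_{j=0}^{J-1}(\kappa_{j+i}-\kappa_j)\le i\kappa_{J+i-1}\le\frac{is}{N-J-k+2}.
$$

Summing over $i$ proves (2.7). $\square$

**Proof of Lemma 2.** We obtain the random subset by deleting uniformly chosen indices one at a time. Consider a step which starts from a set $W$ of size $j>k$, and put $\rho=m/j\le1/2$. Let $\nu$ be the distribution on the $m$-subsets $S$ of $W$ with weights proportional to $f$, and put $u_i=\nu(i\in S)/\rho$. The $u_i$ have average 1, and

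$$
\frac{\bar f(W\setminus\{i\})}{\bar f(W)}=1-\frac{\rho(u_i-1)}{1-\rho}. \tag{4.1}
$$

The successive values of $\bar f(W)$ therefore form a martingale.

The average of $f$ over the subsets containing $i$ is $u_i\bar f(W)$. Replacing $i$ by a uniformly chosen element of $W\setminus S$ shows that this is at most $r\bar f(W\setminus\{i\})$. If $u_i\ge1$, then (4.1) gives $\bar f(W\setminus\{i\})\le\bar f(W)$. So $u_i\le r$ in all cases.

By Maclaurin's inequality, the unweighted average of $\prod_{i\in S}u_i$ over the $m$-subsets of $W$ is at most 1. The divergence of $\nu$ from the uniform distribution is at most $\Lambda$. Applying (2.2) to $\sum_{i\in S}\log u_i$, we obtain

$$
\frac mj\sum_{i\in W}\varphi(u_i)=\rho\sum_{i\in W}u_i\log u_i\le\Lambda.
$$

By (2.1), the average of $(u_i-1)^2$ is at most $2r\Lambda/m$. So the ratio (4.1) has second moment at most $1+8rm\Lambda/j^2$. Multiply these bounds over $j=k+1,\dots,n$ and use $\sum_{j>k}j^{-2}\le1/k$. $\square$

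### 4.2. Accuracy with few observations

**Proof of Lemma 3.** Put $b=\lfloor k/m\rfloor$ and $\eta=2r/b$, so that $\eta\le4rm/k$. The left side of (2.12) and (2.13) is at most 2. We may therefore assume $\eta\le1$ in proving (2.12), and $\eta\le\theta$ in proving (2.13).

The function $g=(1+h/Q_G)/2$ is an $r$-stable probability density with respect to $G^m$, and $\sup g/\inf g\le e^\Lambda$. Let $\mu$ be the corresponding law. Let $g_l$ be the density of its first $l$ coordinates, and put $a(l)=\int g_l\log g_l\,dG^l$.

There are three steps. We first bound the error of $\hat Q_k$ in terms of $a(l)$, for $l$ near $\eta m$. We then compare the marginals of $\mu$ with mixtures of product measures. Finally we use the hypothesis on tilting.

*Step 1.* Arrange $mb$ of the $k$ observations in $m$ groups of size $b$. Let $Z$ be the average of $g$ over the $b^m$ ways of taking one observation from each group. The conditional expectation of $Z$ given the unordered observations is $(1+\hat Q_k/Q_G)/2$. By the inequalities of Jensen and Pinsker,

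$$
\mathrm E_G|\hat Q_k/Q_G-1|\le2\,\mathrm E_G|Z-1|\le2(2K_0)^{1/2},\qquad K_0=\mathrm E_GZ\log Z. \tag{4.2}
$$

We claim that, if $B$ is binomial with parameters $m$ and $\eta$,

$$
K_0\le\mathrm Ea(B). \tag{4.3}
$$

The argument adapts the comparison of a noisy channel with an erasure channel in Samorodnitsky (2016) and Polyanskiy and Wu (2017).

Consider two random operations on a coordinate $Y_i$ of $Y=(Y_1,\dots,Y_m)$. *Hiding* places $Y_i$ in a uniformly chosen position among $b-1$ new observations from $G$. *Erasing* reports $Y_i$ with probability $\eta$, and a blank otherwise. Apply erasing to the first $i$ coordinates and hiding to the rest, independently. Let $K_i$ be the divergence of the law of the output when $Y\sim\mu$ from its law when $Y\sim G^m$. For $i=0$ the likelihood ratio is $Z$, so the notation agrees with (4.2). Also $K_m=\mathrm Ea(B)$. It suffices to show that $K_{i-1}\le K_i$.

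Let $O$ denote the outputs from the coordinates other than $i$. These are produced in the same way for $K_{i-1}$ and $K_i$. When $Y\sim G^m$, the $i$th output is independent of $O$. When $Y\sim\mu$, the conditional density $u$ of $Y_i$ given $O$, with respect to $G$, is a mixture of its conditional densities given the other coordinates of $Y$. Stability of $g$ therefore gives $u\le r$.

By the chain rule, we need only compare the conditional divergences of the $i$th output given $O$. For erasing, this divergence equals $\eta\int\varphi(u)\,dG$. For hiding, the output has density $b^{-1}\sum_{l\le b}u(x_l)$ with respect to $G^b$. By (2.1), its divergence is at most

$$
\frac1b\int(u-1)^2dG\le\eta\int\varphi(u)\,dG.
$$

This proves (4.3).

Since $K(\mu,G^m)\le\Lambda$, (2.6) gives $a(l)\le l\Lambda/m$. Thus $K_0\le\eta\Lambda$, and (2.12) follows from (4.2).

*Step 2.* Let $Y\sim\mu$, put $J=\lceil m/4\rceil$, and choose $j$ uniformly from $\{0,\dots,J-1\}$, independently of $Y$. Let $H$ be the conditional law of $Y_{j+1}$ given $j$ and $Y_1,\dots,Y_j$. Write $dH/dG=1+v$. Stability gives a version with $0\le1+v\le r$ everywhere.

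The conditional law of the last $m-j$ coordinates is exchangeable and has density at most $e^\Lambda$. So (2.6) gives $K(H,G)\le\Lambda/(m-j)\le2\Lambda/m$ for every value of the conditioning variables. By (2.1), $\int v^2dG\le4r\Lambda/m$. Thus $v$ always belongs to the class in the statement of the lemma.

We next show that, for $0\le l\le m$,

$$
a(l)\le\frac{16\Lambda l(l-1)}{m^2}+\mathrm E\log\int g_l\,dH^l. \tag{4.4}
$$

For $l=0$ both sides vanish. For $1\le l\le m/4+1$, write $a(l)=\mathrm E\log g_l(Y_{j+1},\dots,Y_{j+l})$. Apply (2.2) conditionally on $j$ and $Y_1,\dots,Y_j$, with $P'=H^l$. Since $J\ge m/4$ and $m-J-l+2\ge m/2$, (2.7) bounds the expected divergence by $4\Lambda l(l-1)/m^2$. For $l>m/4+1$, the first term on the right of (4.4) is at least $\Lambda$, which bounds the oscillation of $\log g_l$. So (4.4) holds in every case.

For fixed $H$, expanding the product $\prod_i\{1-\eta+\eta(1+v(y_i))\}$ gives

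$$
\sum_{l=0}^m\mathrm P(B=l)\int g_l\,dH^l=\int\prod_{i=1}^m\{1+\eta v(y_i)\}\,d\mu(y).
$$

Average (4.4) over the law of $B$. Using (4.3), Jensen's inequality and $\mathrm EB(B-1)\le\eta^2m^2$, we obtain

$$
K_0\le16\Lambda\eta^2+\mathrm E\log\int\exp\Big\{\eta\sum_{i=1}^mv(y_i)\Big\}\,d\mu(y). \tag{4.5}
$$

*Step 3.* Since $\eta\le\theta$, Jensen's inequality bounds the logarithm in (4.5) by

$$
\frac\eta\theta\log\int\exp\Big\{\theta\sum_{i=1}^mv(y_i)\Big\}\,d\mu(y)=\frac\eta\theta\Big\{m\log\int e^{\theta v}dG+\log\frac{1+Q_{G^v}/Q_G}2\Big\}.
$$

As $|\theta v|\le1$, the first term in braces is at most $m\theta^2\int v^2dG\le4r\theta^2\Lambda\le4r$. The second is at most 2 by hypothesis. Also $\Lambda\eta^2\le(\eta/\theta)^2\le\eta/\theta$. Hence

$$
K_0\le\frac{22r\eta}\theta\le\frac{88r^2m}{k\theta},
$$

and (2.13) follows from (4.2). $\square$

### 4.3. The modulus of continuity

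**Proof of Lemma 4.** For $0\le z\le1$, put $F_z=(1-z)F+zG$, $\ell(z)=-\log Q_{F_z}$ and

$$
u_z(y)=Q_{F_z}^{-1}\int h(y,\cdot)\,dF_z^{m-1}. \tag{4.6}
$$

Then $\ell'(z)=-m\int(u_z-1)\,d(G-F)$. For $0<z<1$ and nonnegative $\alpha,\beta$, not both zero,

$$
\frac{(\alpha-\beta)^2}{(1-z)\alpha+z\beta}\le\frac{4(\sqrt\alpha-\sqrt\beta)^2}{\min(z,1-z)}.
$$

The Cauchy–Schwarz inequality therefore gives

$$
|\ell'(z)|\le2m\,d(G,F)\Big\{\frac{\int(u_z-1)^2dF_z}{\min(z,1-z)}\Big\}^{1/2}. \tag{4.7}
$$

The law with density $h/Q_{F_z}$ with respect to $F_z^m$ is exchangeable. Its divergence from $F_z^m$ is at most $\ell(z)$, and its marginal density is $u_z\le r$. By (2.6) and (2.1),

$$
\int(u_z-1)^2dF_z\le2r\ell(z)/m.
$$

So, for any $\gamma>0$, the derivative of $\sqrt{\ell+\gamma}$ is bounded in absolute value by $\sqrt{2rm}\,d(G,F)\min(z,1-z)^{-1/2}$. Integrating and letting $\gamma\to0$ proves the first assertion.

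If $K(G,F)\le\varepsilon^2/(144\,rmL)$, the bound just obtained is at most $\varepsilon/(3\sqrt L)$. Then

$$
|\ell(1)-\ell(0)|\le2\varepsilon/3+\varepsilon^2/(9L)<\varepsilon,
$$

which proves the second assertion. $\square$

## References

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* **22** 229–252.

Barbour, A. D., Holst, L. and Janson, S. (1992). *Poisson Approximation*. Oxford Univ. Press.

Berta, M., Gavalakis, L. and Kontoyiannis, I. (2024). A third information-theoretic approach to finite de Finetti theorems. In *Proc. IEEE International Symposium on Information Theory*.

Blanc, G. and Valiant, G. (2025). Adaptive and oblivious statistical adversaries are equivalent. In *Proc. 57th ACM Symposium on Theory of Computing*.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

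Huang, Z., Lam, H. and Liu, Z. (2024). Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy. arXiv:2401.00172.

Jain, V., Koehler, F. and Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In *Proc. 51st ACM Symposium on Theory of Computing*.

Jing, B. Y., Feuerverger, A. and Robinson, J. (1994). On the bootstrap saddlepoint approximations. *Biometrika* **81** 211–215.

Keller, N., Lifshitz, N. and Marcus, O. (2023). Sharp hypercontractivity for global functions. arXiv:2307.01356.

Kozma, G. and Samotij, W. (2023). Lower tails via relative entropy. *Ann. Probab.* **51** 665–698.

Minsker, S. (2022). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommunications* **19** 385–403.

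Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22** 2031–2050.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration* 211–249. Springer, New York.

Qian, H., Ying, D., Lam, H. and Yin, W. (2024). Subsampled ensemble can improve generalization tail exponentially. arXiv:2405.14741.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. 23rd ACM–SIAM Symposium on Discrete Algorithms*.

Ritzwoller, D. M. and Syrgkanis, V. (2026). Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860.

Robinson, J. and Skovgaard, I. M. (1998). Bounds for probabilities of small relative errors for empirical saddlepoint and bootstrap tail approximations. *Ann. Statist.* **26** 2369–2394.

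Samorodnitsky, A. (2016). On the entropy of a noisy function. *IEEE Trans. Inform. Theory* **62** 5446–5464.

Saulis, L. and Statulevičius, V. A. (1991). *Limit Theorems for Large Deviations*. Kluwer, Dordrecht.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* **25**.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
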